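\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ii}{\mathrm{i}}

\title{Depth versus Smoothness for Triangular Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
The Rosenblatt transformation generates a positive $C^\beta$ density on $[0,1]^d$ by one triangular map of class $C^\beta$, which is one derivative less than the Jacobian equation suggests. We ask how many triangular layers, each with its own ordering of the coordinates, must be composed if every layer is to be of class $C^{\beta+\gamma}$, where $\beta>2$. Consider first densities that are smooth near the boundary. If $\frac1{j+1}<\gamma<\frac1j$ and $\beta\ge 2j+1$, the number of layers lies between $d^{1/j}-1$ and $(jd)^{1/j}+2$, and it equals $d$ for $j=1$. If $\gamma(\beta+\gamma)<1$, three layers suffice in every dimension. For densities that may be rough up to the boundary, the number is exactly $d$ whenever $\frac2{\beta+1}\le\gamma<1$. The proofs relate a stack of layers to a subelliptic system of vector fields.

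\smallskip
\noindent\textbf{Keywords:} Rosenblatt Transformation $\bullet$ Autoregressive Flows $\bullet$ Depth Separation $\bullet$ H\"older Spaces $\bullet$ Subelliptic Estimates

\smallskip
\noindent\textbf{MSC 2020:} 62G07, 35H20, 53C17, 68T07
\par}

\section{Introduction}

A generator turns uniform noise into samples from a prescribed distribution. Triangular maps are a favourite choice, because they are inverted one coordinate at a time and their Jacobian determinant is a product of diagonal entries. By Rosenblatt's construction \cite{Ros}, a single triangular map already generates any positive density. Autoregressive flows nevertheless stack many such maps and reorder the coordinates between them \cite{MAF}. If the layers are otherwise unrestricted, stacking cannot enlarge the set of positive densities that can be generated. It may, however, allow the individual layers to be more regular.

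The framework of Asatryan, Gottschalk, Lippert and Rottmann \cite{AGLR} shows where regularity might be gained. They prove that a positive $C^{k,\alpha}$ density on the cube has a triangular generator of class $C^{k,\alpha}$. A general $C^{k,\alpha}$ generator, on the other hand, produces only a $C^{k-1,\alpha}$ density. One derivative is thus lost on the way from densities to generators and back. In their outlook they point out that the triangular structure is not tied to one ordering of the coordinates. This leads to our question: \emph{how much of the lost derivative is recovered by composing $r$ triangular maps with different orderings?}

The case of one layer is well understood. Each component gains a derivative in its own variable \cite{Irons,WM}, and Wang and Marzouk \cite{WM} obtain minimax rates by building this anisotropy into the hypothesis space. Without the triangular constraint, Dacorogna and Moser \cite{DM} gain a full derivative on smooth domains, for noninteger exponents. A map close to the identity factors locally into $d$ maps that each change one coordinate \cite[Theorem 10.7]{Rud}, so one expects $d$ layers to do about as well. Results on the expressivity and depth of normalizing flows, such as \cite{Tes,KMR}, concern coupling layers or layers with a bounded number of parameters. We know of no earlier result on the regularity attainable with $1<r<d$ unrestricted triangular layers.

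In this work we show that the answer is a staircase. Suppose that the density is of class $C^\beta$, with $\beta$ large enough, and smooth near the boundary. Then any gain between one half and one derivative takes exactly $d$ layers. A gain between $\frac13$ and $\frac12$ takes about $d^{1/2}$ layers, a gain between $\frac14$ and $\frac13$ takes about $d^{1/3}$, and so on. On every step our upper and lower bounds differ asymptotically by a factor $j^{1/j}<1.45$. In addition, a gain of almost $1/\beta$ needs only three layers in any dimension. If the density may be rough at the boundary, as in \cite{AGLR}, the staircase collapses: already a gain of $2/(\beta+1)$ takes $d$ layers.

The mechanism is the following. Only the last component of a layer depends on all $d$ variables, so each layer essentially moves mass along one vector field. The fields of non-adjacent layers need not commute. If their brackets of length at most $j$ span $\R^d$, a subelliptic gain of $1/j$ derivatives becomes available, and $r$ fields have roughly $r^j/j$ such brackets. The use of commutators of flows for this purpose is due to H\"ormander \cite{H67}, and nilpotent models to Rothschild and Stein \cite{RS}. Khesin and Lee \cite{KL} transport smooth volume forms along a given bracket-generating distribution, using time-dependent flows.

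Our situation differs in that the number of maps is fixed, and the vector fields have finite smoothness and depend on the unknown layers. In particular, the layers may be adapted to the density, so a lower bound needs one density that defeats all systems of fields simultaneously. We obtain it from a countable family of hypersurfaces, one of which is tangent to high order to any given system.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:outline} defines the problem and the vector fields attached to a stack of layers. Section~\ref{sec:constr} constructs generators with few layers. Section~\ref{sec:lower} proves the lower bounds and combines both directions in the main result, Theorem~\ref{thm:main}. Section~\ref{sec:concl} lists what remains open. The published results that we use are stated in Appendices~\ref{app:A} and~\ref{app:B}.

\section{An Outline of Triangular Generators}\label{sec:outline}

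Let $d\ge2$, let $Q=[0,1]^d$, and let $\lambda$ be Lebesgue measure on $Q$. We write $C^\tau=C^{k,\alpha}$ for $\tau=k+\alpha$ with $0<\alpha\le1$. On $\R^d$ this includes boundedness. The Jacobian determinant of $\psi$ is $J_\psi$. Throughout,
\[
\beta>2,\qquad 0<\gamma<1,\qquad s=\beta+\gamma ,
\]
and $F\equiv G$ means $F-G\in C^s$. In all lemmas and propositions we assume that $s$ is not an integer. The theorems reduce to this case by a small change of $\gamma$.

\begin{defn}
A \emph{layer} is a $C^s$ diffeomorphism $S$ of $Q$ together with an ordering $\pi$ of $\{1,\dots,d\}$ such that, for each $i$, the component $S_{\pi(i)}$ depends only on $x_{\pi(1)},\dots,x_{\pi(i)}$ and $\partial_{\pi(i)}S_{\pi(i)}>0$. We call $\pi(d)$ its \emph{last coordinate}. The set of compositions of $r$ layers is denoted by $\mathscr T^s_r$.
\end{defn}

Layers with a common ordering form a group \cite[Lemma A.10(a), Theorem A.11(a)]{AGLR}. Hence $\mathscr T^s_r$ is closed under inversion and increases with $r$.

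\begin{defn}
Let $\mathscr D^\beta$ be the set of positive probability densities in $C^\beta(Q)$. Let $\mathscr D^\beta_0$ consist of those that are $C^\infty$ near $\partial Q$. A map $\varphi$ \emph{generates} $f$ if $\varphi_*\lambda=f\lambda$. We denote by $R(\gamma)$ the least $r$ such that every $f\in\mathscr D^\beta$ has a generator in $\mathscr T_r^{\beta+\gamma}$, and by $R_0(\gamma)$ the corresponding number for $\mathscr D_0^\beta$.
\end{defn}

\begin{rem}
Following \cite{AGLR}, one may bound the $C^s$ norms of the layers by $K$ and those of their inverses by $\hat K$. The resulting hypothesis space is compact in $C^1$, so the infimum of the Jensen--Shannon divergence from $f\lambda$ is attained on it. Thus the model error vanishes for some $K,\hat K$ if and only if $f$ has a generator in $\mathscr T_r^s$.
\end{rem}

A map $\varphi\in\mathscr T^s_r$ generates $f$ exactly when $\psi=\varphi^{-1}$ solves $J_\psi=f$. Write $\psi=S_r\circ\dots\circ S_1$, let $p_l$ be the last coordinate of $S_l$, and put
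\[
\psi_1=\id,\qquad \psi_{l+1}=S_l\circ\psi_l,\qquad X_l=(D\psi_l)^{-1}e_{p_l}.
\]
The vector field $X_l$ is of class $C^{s-1}$ and satisfies $X_l(v\circ\psi_l)=(\partial_{p_l}v)\circ\psi_l$. The next lemma describes how these fields control the generated density.

\begin{lem}\label{lem:structure}
\begin{enumerate}
\item[(i)] If $i\ne p_l$, then $X_l$ is tangent to the face $\{x_i=0\}$.
\item[(ii)] $[X_{l+1},X_l]=c_lX_l$ for some $c_l\in C^{s-2}$.
\item[(iii)] There are $v_l\in C^s(\R^d)$ and $b_l\in C^{s-1}(\R^d)$ with $\partial_{p_l}b_l=0$ such that
\[
\log J_\psi\equiv\sum_{l=1}^r(\partial_{p_l}v_l+b_l)\circ\psi_l\quad\text{on }Q .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each component of a layer is an increasing bijection of $[0,1]$ in its own variable. So $\psi_l$ maps every face onto itself.

(ii) Let $\sigma$ be the $p_l$-th component of $S_l$. No other component depends on $x_{p_l}$. In the coordinates $\psi_{l+1}$ we therefore have $X_{l+1}=\partial_{p_{l+1}}$ and $X_l=c\,\partial_{p_l}$, where $c=(\partial_{p_l}\sigma)\circ S_l^{-1}>0$. The bracket is $(\partial_{p_{l+1}}\log c)X_l$.

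(iii) We have $\log J_{S_l}=\log\partial_{p_l}\sigma+b_l$, where $b_l\in C^{s-1}$ comes from the other diagonal entries and does not depend on $x_{p_l}$. Extend $b_l$ as a function of $d-1$ variables, and extend $\sigma$ to $C^s(\R^d)$. Formula \eqref{eq:para}, with $F=\log$ on the range of $\partial_{p_l}\sigma|_Q$, gives $\log\partial_{p_l}\sigma\equiv\partial_{p_l}v_l$ on $Q$. Now apply the chain rule.
\end{proof}

By (ii), adjacent fields commute up to lower order terms. Two counting functions are attached to this pattern. Let $M_i(a)$ be the dimension of the degree $i$ part of the free Lie algebra on $a$ generators, and put
\[
P_j(r)=\sum_{i=0}^j(j+1-i)(r-1)^i,\qquad N_j(r)=1+\sum_{i=1}^jM_i(r-1).
\]
For example, $P_1=r+1$, $N_1=r$, $P_2=r^2+2$ and $N_2=1+\binom r2$.

\begin{lem}\label{lem:count}
\begin{enumerate}
\item[(i)] Identify words in the letters $1,\dots,r$ that differ by exchanges of neighbouring letters $l$ and $l+1$. Then the words of length at most $j$, including the empty word, form $P_j(r)$ classes.
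\item[(ii)] Let $\mathfrak f=\bigoplus_{i\ge1}\mathfrak f_i$ be the graded Lie algebra with generators $Z_1,\dots,Z_r$ and relations $[Z_l,Z_{l+1}]=0$. Then $\dim(\mathfrak f_1\oplus\dots\oplus\mathfrak f_j)=N_j(r)$.
\item[(iii)] $P_j(r)\le(r+1)^j$ and $N_j(r)>(r-1)^j/j$.
\end{enumerate}
\end{lem}

\begin{proof}
The commutation graph is a path. By Theorem~\ref{thm:CF}, the classes of words have the generating function
\[
\frac1{1-rt+(r-1)t^2}=\frac1{(1-t)(1-(r-1)t)} ,
\]
which gives (i). These classes form a basis of the enveloping algebra of $\mathfrak f$. By the Poincar\'e--Birkhoff--Witt theorem the same series equals $\prod_i(1-t^i)^{-\dim\mathfrak f_i}$, and comparison with \eqref{eq:witt} gives (ii). For (iii), use $j+1-i\le\binom ji2^{j-i}$ and the second identity in \eqref{eq:witt}.
\end{proof}

\section{Construction of Generators with Few Layers}\label{sec:constr}

We choose a stack of layers whose vector fields reach all directions quickly, and then perturb the last component of each layer. It is enough to solve $\log J_\psi\equiv\log f$, because the remaining $C^s$ factor can be absorbed by a Rosenblatt transformation.

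\subsection{Perturbations of the layers}

\begin{defn}
A \emph{base} consists of indices $p_1,\dots,p_r\in\{1,\dots,d\}$ with $r\ge2$, a set $A\subset\{1,\dots,r\}$ containing $1$, and diffeomorphisms $B_2,\dots,B_r$ of $\R^d$. We require that $B_l$ restricts to a layer with last coordinate $p_l$, and that $B_l-\id$, $B_l^{-1}-\id$ and $\log J_{B_l}$ belong to $C^s(\R^d)$.
\end{defn}

Let $u=(u_l)_{l\in A}$ with $\|u_l\|_{C^s(\R^d)}\le\delta$ and $\delta$ small. Put $u_l=0$ for $l\notin A$. Fix $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta=1$ on $[-\frac14,\frac14]$. Writing $x=(x',t)$ with $t=x_{p_l}$, let $E_l$ be the map $(x',t)\mapsto(x',t+u_l(x',t))$ followed by
\[
(x',t)\mapsto\bigl(x',\,t-\vartheta(t)u_l(x',0)-\vartheta(t-1)u_l(x',1)\bigr).
\]
Then $\|E_l-\id\|_{C^s}\le C\delta$, and $E_l$ fixes the hyperplanes $t=0$ and $t=1$ pointwise. So $E_l$ restricts to a layer for every ordering that ends with $p_l$. The second map has a Jacobian determinant of class $C^s$, whence
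\begin{equation}\label{eq:JE}
\log J_{E_l}\equiv\log a_l,\qquad a_l:=1+\partial_{p_l}u_l .
\end{equation}

Our layers will be $S_1=E_1^{-1}$ and $S_l=B_l\circ E_l$ for $l\ge2$. In this section we work in the coordinates behind the first layer. Thus we put $\sigma_1=\sigma_2=\id$ and $\sigma_{l+1}=S_l\circ\sigma_l$ for $l\ge2$, and let $X_l$ denote the generator of the flow
\[
\Phi_l^t(x)=\sigma_l^{-1}\bigl(\sigma_l(x)+te_{p_l}\bigr).
\]
A \emph{route} is a finite list of pairs $(l_\nu,t_\nu)\in A\times\R$. For each $u$ it defines the map $W=\Phi_{l_1}^{t_1}\circ\Phi_{l_2}^{t_2}\circ\cdots$.

\begin{defn}\label{def:span}
Let $q\ge1$ and let $\Omega\subset\R^d$ be a closed cube. A base is \emph{$q$-spanning on $\Omega$} if there are $\delta,h_0,C_0>0$ and $n\in\mathbb N$ with the following property. For every dyadic $h\le h_0$ there are $n$ routes, independent of $u$, of length at most $C_0$ and with $|t_\nu|\le C_0h^{1/q}$, such that the vectors $Y_i(x)=(W_i(x)-x)/h$ satisfy
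\begin{equation}\label{eq:span}
|Y_i|\le1,\qquad \sum_{i=1}^n(Y_i\cdot\xi)^2\ge|\xi|^2/C_0\quad(\xi\in\R^d)
\end{equation}
for all $x\in\Omega$ and all $u$ with $\|u_l\|_{C^s}\le\delta$.
\end{defn}

\subsection{The linearized equation}

In a $q$-spanning base, a displacement of size $h$ takes time $h^{1/q}$. We now convert this into a gain of almost $1/q$ derivatives.

\begin{lem}\label{lem:linear}
Let the base be $q$-spanning on $\Omega$, let $\gamma<1/q$, and let $\chi$ be smooth with support in the interior of $\Omega$. For every sufficiently small dyadic $h_1$, every $u$ as in Definition~\ref{def:span} and every $g\in C^\beta(\R^d)$ with $\chi g=g$, there are functions $V_l$, $l\in A$, supported in $\Omega$, such that
\[
\sum_{l\in A}X_lV_l\equiv g,\qquad \|V_l\|_{C^s}\le Ch_1^{1/q-\gamma}\|g\|_{C^\beta}.
\]
Here $C$ is independent of $u$, $g$ and $h_1$. For fixed $h_1$ and bounded $\|g\|_{C^\beta}$, the map $(u,g)\mapsto V_l$ is continuous in the uniform norms.
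\end{lem}

\begin{proof}
The construction is linear in $g$, so let $\|g\|_{C^\beta}\le1$. Fix a dyadic $h\le h_1$ and put $\rho=h^{1/q}\ge h$. Let $g_h$ be the Littlewood--Paley piece of $g$ with spectrum in $\frac12\le h|\xi|\le2$. Then $\|g_h\|_\infty\le Ch^\beta$.

We use the norm $\|F\|_{(h)}=\|F(h\,\cdot)\|_{C^s}$. It is submultiplicative up to a constant and satisfies $\|F\|_{C^s}\le h^{-s}\|F\|_{(h)}$. Moreover $\|F\circ\Phi\|_{(h)}\le C\|F\|_{(h)}$ whenever $D\Phi$ is bounded in $C^{s-1}$.

\emph{Step 1: constant displacements.}
For a tuple $Y=(Y_1,\dots,Y_n)$ satisfying \eqref{eq:span} and for $\frac12\le|\xi|\le2$, put
\[
m_i(Y,\xi)=\frac{e^{-\ii Y_i\cdot\xi}-1}{\sum_{k}|e^{\ii Y_k\cdot\xi}-1|^2}.
\]
The denominator is positive, since some $Y_k\cdot\xi$ is nonzero and all of them lie in $[-2,2]$. Multiplying by a real cutoff that is even in $\xi$, we extend $m_i$ to a smooth compactly supported function of $(Y,\xi)$. Let $G_i(\cdot,Y)$ be the real function obtained from $g_h$ by the Fourier multiplier $m_i(Y,h\xi)$. Then $|\partial_x^a\partial_Y^bG_i|\le C_{ab}h^{\beta-|a|}$, and under \eqref{eq:span}
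\begin{equation}\label{eq:frozen}
\sum_i\bigl[G_i(x+hY_i,Y)-G_i(x,Y)\bigr]=g_h(x).
\end{equation}

\emph{Step 2: variable displacements.}
Now let $Y=Y(x)$ be given by the routes. Put $Z=(\chi,Y)$, $\mathcal G_i(x,(t,Y))=tG_i(x,Y)$ and $F_i(x)=\mathcal G_i(x,Z(x))$. By \eqref{eq:frozen},
\begin{gather*}
\sum_i(F_i\circ W_i-F_i)=\chi g_h+\mathcal R_h,\\
\mathcal R_h=\sum_i\bigl[\mathcal G_i(W_i,Z\circ W_i)-\mathcal G_i(W_i,Z)\bigr].
\end{gather*}
Since $s>2$ and the times are $O(\rho)$, we have $|W_i-\id|+|DW_i-I|\le C\rho$ and $\|D^2W_i\|_{C^{s-2}}\le C$. Hence the derivative of $Z(h\,\cdot)$ has $C^{s-1}$ norm at most $C\rho$. This gives $\|F_i\|_{(h)}\le Ch^\beta$.

On $\Omega$ we also have $|W_i-\id|\le h$, so $\|Z\circ W_i-Z\|_{(h)}\le C\rho$ there. For small $h_1$, the function $\mathcal R_h$ is supported in the interior of $\Omega$. The fundamental theorem of calculus in the second argument of $\mathcal G_i$ now yields $\|\mathcal R_h\|_{(h)}\le C\rho h^\beta$.

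\emph{Step 3: integration along the routes.}
By telescoping, $F_i\circ W_i-F_i$ is a sum of at most $C_0$ terms
\[
H\circ\Phi_l^t-H=X_l\int_0^tH\circ\Phi_l^\tau\,d\tau ,
\]
where $H$ is $F_i$ composed with an initial part of the route and $|t|\le C_0\rho$. Collecting terms, we get
\[
\sum_{l\in A}X_lV_{l,h}=\chi g_h+\mathcal R_h,\qquad
\|V_{l,h}\|_{C^s}+\|\mathcal R_h\|_{C^s}\le C\rho h^{\beta-s}=Ch^{1/q-\gamma}.
\]
The support of $V_{l,h}$ lies within $C\rho$ of $\supp\chi$, hence in $\Omega$. Put $V_l=\sum_{h\le h_1}V_{l,h}$. Since $g-\sum_{h\le h_1}\chi g_h$ is smooth, the equation and the bound follow. Each $V_{l,h}$ depends continuously on $(u,g)$ in the uniform norms, and the series converges uniformly in $(u,g)$.
\end{proof}

\subsection{The nonlinear equation}

The vector fields depend on $u$, and $\log a_l$ is not linear in $u_l$. A fixed point argument with paraproducts $\Pi_av$ (Appendix~\ref{app:A}) handles both points.

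\begin{prop}\label{prop:fixed}
Let the base be $q$-spanning on $\Omega$ and let $\gamma<1/q$. Suppose that $f\in\mathscr D^\beta$ satisfies $\log f\equiv g_0$ on $Q$, where $g_0\in C^\beta(\R^d)$ is supported in the interior of $\Omega$. Then $f$ has a generator in $\mathscr T^s_r$.
\end{prop}

\begin{proof}
Take $\chi$ as in Lemma~\ref{lem:linear} with $\chi=1$ near $\supp g_0$. Decrease $\delta$ so that $g=g_0\circ E_1$ always satisfies $\chi g=g$. These functions $g$ are bounded in $C^\beta$. Choose $\chi'\in C_c^\infty(\R^d)$ equal to $1$ near a ball that contains all the sets $\sigma_l(\Omega)$, for all $u$. Let $\mathcal U$ be the set of $u$ with $\|u_l\|_{C^s}\le\delta$ and $\supp u_l\subset\supp\chi'$. It is convex, and compact in the uniform norm.

Put $\epsilon_1=-1$ and $\epsilon_l=1$ for $l\ge2$. For $u\in\mathcal U$, take $V_l$ from Lemma~\ref{lem:linear} and define
\[
v_l=\epsilon_l\,V_l\circ\sigma_l^{-1},\qquad u_l'=\chi'\,\Pi_{a_l}v_l\qquad(l\in A).
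\]
By Theorem~\ref{thm:bony}(a), $\|u'_l\|_{C^s}\le Ch_1^{1/q-\gamma}$, which is at most $\delta$ for small $h_1$. If $u$ converges uniformly within $\mathcal U$, then by interpolation $a_l$ converges uniformly and $v_l$ converges in $C^{1/2}$. So $u\mapsto u'$ is a continuous map of $\mathcal U$ into itself. By Schauder's theorem it has a fixed point.

At the fixed point, Theorem~\ref{thm:bony}(a)--(c) gives $\Pi_{1/a_l}u_l-v_l\in C^{s+1}$. With \eqref{eq:para} this yields $\log a_l\equiv\partial_{p_l}v_l$. For $\psi=S_r\circ\dots\circ S_1$, the chain rule and \eqref{eq:JE} now show that
\[
(\log J_\psi)\circ E_1\equiv\sum_{l\in A}\epsilon_l(\log a_l)\circ\sigma_l\equiv\sum_{l\in A}X_lV_l\equiv g_0\circ E_1 .
\]
Hence $\psi_*(f\lambda)$ has the positive $C^s$ density $(f/J_\psi)\circ\psi^{-1}$. Let $T$ be its Rosenblatt transformation in the ordering of $S_r$. By \cite[Proposition 3.7, Theorem 3.8]{AGLR}, $T$ is a $C^s$ layer that pushes this measure to $\lambda$. Since $T\circ S_r$ is a single layer, $(T\circ\psi)^{-1}$ belongs to $\mathscr T_r^s$ and generates $f$.
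\end{proof}

\subsection{The choice of the base}

In this subsection $\Omega\subset(0,1)^d$ is a closed cube. We fix $\theta\in C_c^\infty(0,1)$ equal to $1$ near all coordinate projections of $\Omega$. The first base realizes the Lie algebra of Lemma~\ref{lem:count} by triangular maps.

\begin{prop}\label{prop:nilp}
If $r<d\le N_j(r)$ and $j<s$, then there is a base with $r$ layers that is $j$-spanning on $\Omega$.
\end{prop}

\begin{proof}
We may take $j$ minimal with $d\le N_j(r)$; then $j\ge2$. Divide $\mathfrak f$ by $\bigoplus_{i>j}\mathfrak f_i$ and by a suitable subspace of $\mathfrak f_j$. This gives a graded nilpotent Lie algebra of dimension $d$. Extend $Z_1,\dots,Z_r$ to a basis $Z_1,\dots,Z_d$ of iterated brackets with degrees $w_1\le\dots\le w_d\le j$. On the associated simply connected group, define for $1\le l<r$
\[
\Xi_l(y)=\exp\Bigl(\sum_{i>r}y_iZ_i\Bigr)\Bigl(\prod_{i\le r,\ i\ne l,l+1}\exp(y_iZ_i)\Bigr)\exp(y_lZ_l+y_{l+1}Z_{l+1}).
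\]
Since $Z_l$ and $Z_{l+1}$ commute,
\begin{equation}\label{eq:right}
\Xi_l(y+te_i)=\Xi_l(y)\exp(tZ_i)\qquad(i=l,l+1).
\end{equation}

In exponential coordinates, $\Xi_l$ is polynomial, commutes with the dilations $y_i\mapsto t^{w_i}y_i$, and has differential $I$ at $0$. Its $i$-th component is therefore $y_i$ plus a polynomial, without constant or linear part, in the variables of degree less than $w_i$. Maps of this form are a group of diffeomorphisms. So for $2\le l<r$ the map $\Xi_l^{-1}\circ\Xi_{l-1}$ has components $y_i+b_{l,i}(y)$ of the same form. By \eqref{eq:right} it commutes with translation along $e_l$, so no $b_{l,i}$ depends on $y_l$.

Put $p_l=l$, $A=\{1,\dots,r\}$ and $B_r=\id$. For $2\le l<r$ define
\[
(B_l(x))_i=x_i+\varepsilon^{-1}b_{l,i}(\varepsilon x)\prod_{k\le i,\ k\ne l}\theta(x_k).
\]
This map is triangular for the natural ordering with $l$ moved to the end. It is $O(\varepsilon)$-close to the identity with all derivatives, and it leaves $x_i$ unchanged if $x_i\notin(0,1)$. So for small $\varepsilon$ we have a base. If $u=0$ and $l\ge2$, then $\sigma_l(x)=\varepsilon^{-1}\Xi_{l-1}^{-1}(\Xi_1(\varepsilon x))$ near $\Omega$. By \eqref{eq:right}, in the chart $x\mapsto\Xi_1(\varepsilon x)$ every $\Phi_l^t$, $1\le l\le r$, is then right multiplication by $\exp(\varepsilon tZ_l)$, near $\Omega$ and for small $t$.

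For a basis element $Z_i=[Z_{l_1},[\dots,Z_{l_w}]]$, let $W_i(t_1,\dots,t_w)$ be the corresponding iterated commutator of the flows $\Phi_{l_1}^{t_1},\dots,\Phi_{l_w}^{t_w}$. For every $u$ it is the identity as soon as one of the times vanishes. Hence
\[
W_i(t,\dots,t)(x)-x=\int_{[0,t]^w}\partial_{t_1}\cdots\partial_{t_w}W_i(t_1,\dots,t_w)(x)\,dt_1\cdots dt_w .
\]
For $u=0$ and zero times, the Baker--Campbell--Hausdorff formula identifies the integrand with the left-invariant field $\pm\varepsilon^wZ_i$. These $d$ fields form a frame on $\Omega$. The flows are bounded in $C^s$ jointly in $(t,x)$ and converge uniformly as $\delta\to0$. Since $w<s$, interpolation shows that the integrands are uniformly close to this frame when $\delta$ and $t$ are small. The choice $t=(ch)^{1/w}$, with a small constant $c$, gives \eqref{eq:span}.
\end{proof}

The second base uses a single rough shear in place of brackets. It is reminiscent of regularization by irregular paths \cite{CG}.

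\begin{prop}\label{prop:rough}
There is a base with three layers that is $s$-spanning on $\Omega$.
\end{prop}

\begin{proof}
Fix an integer $M>s$, then a large even integer $b$, and then a small $\varepsilon$. Define $\mathsf w=(\mathsf w_2,\dots,\mathsf w_d)\in C^s(\R,\R^{d-1})$ by
\[
\mathsf w_i(t)=\sum_{k\ge0,\ (d-1)\mid(k-i)}b^{-ks}\cos(2\pi b^kt).
\]
Put $(p_1,p_2,p_3)=(1,d,1)$, $A=\{1,3\}$ and $B_3=\id$. Let $B_2$ keep $x_1$ and replace $x_i$ by $x_i+\varepsilon\theta(x_i)\mathsf w_i(x_1)$ for $i\ge2$. Its Jacobian determinant $\prod_{i\ge2}(1+\varepsilon\theta'(x_i)\mathsf w_i(x_1))$ is of class $C^s$, so this is a base.

The flows $\Phi_1$ and $\Phi_3$ do not depend on $u$. Near $\Omega$ and for small $t$,
\[
\Phi_1^{-t}\circ\Phi_3^t(x_1,x')=\bigl(x_1,\ x'-\varepsilon[\mathsf w(x_1+t)-\mathsf w(x_1)]\bigr).
\]
Let $\delta_t^M$ denote the $M$-th difference with step $t$. Composing such maps and their inverses, we can shift $x'$ by $\varepsilon\,\delta_t^M\mathsf w(x_1+\tau)$ along a route of bounded length with times $O(|t|+|\tau|)$.

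Take $t=b^{-k}/2$, and let $i$ be the component in which the index $k$ occurs. The terms of $\mathsf w$ with index above $k$ have period $t$ and drop out. A term with index $k'<k$ contributes at most $b^{-k's}(\pi b^{k'-k})^M$. Therefore
\[
b^{ks}\,\delta_t^M\mathsf w(x_1+\tau)=(-2)^M\cos\bigl(2\pi b^k(x_1+\tau)\bigr)e_i+O(b^{s-M}).
\]
Use $\tau=0$ and $\tau=b^{-k}/4$, for which the two squared cosines add up to $1$. Use the first $d-1$ values of $k$ with $b^{-ks}\le h$. For these, $b^{-ks}$ is comparable to $h$ and the times are $O(h^{1/s})$. For large $b$ and small $\varepsilon$, these $2(d-1)$ routes together with $\Phi_1^h$ satisfy \eqref{eq:span}.
\end{proof}

We can now state the upper bounds on the depth.

\begin{thm}\label{thm:upper}
\begin{enumerate}
\item[(i)] $R(\gamma)\le d$ for all $0<\gamma<1$.
\item[(ii)] If $\gamma(\beta+\gamma)<1$, then $R_0(\gamma)\le3$.
\item[(iii)] If $\gamma<1/j$ and $d\le N_j(r)$, then $R_0(\gamma)\le r$.
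\end{enumerate}
\end{thm}

\begin{proof}
Increase $\gamma$ slightly if $s$ is an integer.

(i) Take $r=d$, $p_l=l$, $A=\{1,\dots,d\}$ and $B_l=\id$. The routes $\Phi_l^{h/2}$ show that this base is $1$-spanning on every cube. Apply Proposition~\ref{prop:fixed} with a compactly supported $C^\beta$ extension $g_0$ of $\log f$.

(ii) For $f\in\mathscr D_0^\beta$, a cutoff of $\log f$ gives a function $g_0$ supported in the interior of some $\Omega\subset(0,1)^d$. Combine Propositions~\ref{prop:fixed} and~\ref{prop:rough}.

(iii) By (i) we may assume $r<d$. Then $r\ge3$, since $N_j(r)=r$ for $r\le2$. If $s<j$, use (ii). If $s>j$, combine Propositions~\ref{prop:fixed} and~\ref{prop:nilp}.
\end{proof}

\section{Lower Bounds on the Number of Layers}\label{sec:lower}

We return to the notation of Section~\ref{sec:outline}. For a word $I=(l_1,\dots,l_k)$ put $X_I=X_{l_1}\cdots X_{l_k}$, with $X_\emptyset$ the identity operator.

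\subsection{Tangent hypersurfaces}

\begin{defn}
Let $1<q<s$. A \emph{$q$-tangency} of $S_1,\dots,S_r$ is a pair $(\Gamma,x_0)$, consisting of a polynomial $\Gamma$ with rational coefficients and a point $x_0\in Q$, such that
\begin{enumerate}
\item[(i)] $\nabla\Gamma(x_0)\ne0$, and $X_I\Gamma(x_0)=0$ for all words $I$ of length less than $q$;
\item[(ii)] near $x_0$, the set $\{\Gamma>0\}$ is contained in $Q$.
\end{enumerate}
\end{defn}

The rationality of $\Gamma$ matters: it leaves only countably many hypersurfaces, which can all be built into one density before the layers are chosen.

\begin{lem}\label{lem:tangency}
Let $s>j+1$ and $P_j(r)\le d$. Then any $r$ layers have a $(j+1)$-tangency in any nonempty open set $U\subset(0,1)^d$.
\end{lem}

\begin{proof}
The operators $X_I$ with $|I|\le j$ have $C^1$ coefficients. By Lemma~\ref{lem:structure}(ii) and Leibniz's rule, exchanging neighbouring letters $l,l+1$ changes $X_I$ by a combination of shorter words. By Lemma~\ref{lem:count}(i), these operators span at each point a space of dimension at most $d$.

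Apply Gaussian elimination to their coefficients, listing the partial derivatives by decreasing order. Whenever the remaining part of a column does not vanish identically, shrink $U$ so that one of its entries has no zeros. We obtain operators $L_1,\dots,L_n$ with $n\le d$ and with the following properties on $U$. They have $C^1$ coefficients, and every $X_I$ is a combination of them with $C^1$ coefficients. Each $L_a$ has constant order. The operators of order $i$, say $n_i$ in number, have linearly independent principal symbols at every point.

Fix $x_1\in U$. Let $E$ be the space of real polynomials $\Gamma$ of degree at most $j+1$ with $L_a\Gamma(x_1)=0$ for all $a$. We claim that for some $\Gamma\in E$ the gradients $\nabla(L_a\Gamma)(x_1)$ are linearly independent.

Let $c\in\R^n\setminus\{0\}$. Suppose that $L_c=\sum c_aL_a$ has order $i$, and let $\varsigma(\xi)\neq0$ be its principal symbol at $x_1$. For $v\ne0$ the functional $\Gamma\mapsto\partial_v(L_c\Gamma)(x_1)$ has order $i+1$ and principal symbol $(v\cdot\xi)\varsigma(\xi)$. If it vanishes on $E$, it is a combination of the functionals $\Gamma\mapsto L_a\Gamma(x_1)$. Its symbol then lies in a space of dimension $n_{i+1}$. Since multiplication by $\varsigma$ is injective, the vectors $v$ for which this happens span a space of dimension at most $n_{i+1}$. Hence the equation $\nabla(L_c\Gamma)(x_1)=0$ defines a subspace of $E$ of codimension at least
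\[
d-n_{i+1}\ge n_0+\dots+n_i .
\]
The lines $\R c$ of order $i$ form a family of dimension $n_0+\dots+n_i-1$. So the union of all these subspaces is a semialgebraic set of dimension less than $\dim E$, and the claim follows.

For such a $\Gamma$, the map $x\mapsto(L_a\Gamma(x))_a$ vanishes at $x_1$ and is a submersion there. Since the identity operator is a combination of the $L_a$, we also get $\nabla\Gamma(x_1)\ne0$. By the implicit function theorem, a nearby zero $x_0$ persists when $\Gamma$ is replaced by a sufficiently close rational polynomial of degree at most $j+1$.
\end{proof}

\subsection{An oscillatory estimate}

At a tangency, the layers have little control over waves that oscillate across the hypersurface. For $\omega\in\R^d$ and $\rho,\eta>0$ put
\[
\Theta_\rho(x)=\rho^{-q}\Gamma(x)+\rho^{-1}\omega\cdot x,\qquad\Lambda=\rho^{-\eta}.
\]
The linear term in $\Theta_\rho$ serves to eliminate the functions $b_l$ of Lemma~\ref{lem:structure}.

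\begin{lem}\label{lem:osc}
Let $1<q\le(s+1)/2$, let $\eta>0$, and let $(\Gamma,x_0)$ be a $q$-tangency. Then there are $\omega\in\mathbb Q^d$, a constant $C$ and, for all small $\rho$, linear functionals $\mathcal I_\rho$ on $C(Q)$ of norm at most $1$, supported within $C\rho$ of $x_0$, such that
\begin{enumerate}
\item[(a)] $\mathcal I_\rho(\cos\Lambda\Theta_\rho)\to\frac12$ as $\rho\to0$;
\item[(b)] $|\mathcal I_\rho(F)|\le C\rho^{qs}\|F\|_{C^s}$ for all $F\in C^s(Q)$;
\item[(c)] $|\mathcal I_\rho(\log J_\psi)|\le C\rho^{qs-1-\eta}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $h=\rho^q$. Let $\bar\psi_l$ be the Taylor polynomial of $\psi_l$ at $x_0$ of degree $\lfloor s\rfloor$, and let $\bar X_l=(D\bar\psi_l)^{-1}e_{p_l}$. These fields are smooth near $x_0$, and $\bar X_I\Gamma(x_0)=0$ for $|I|<q$.

\emph{Step 1: adapted coordinates.}
Take an affine function $\ell$ with $\ell(x_0)=0$ and $\bar X_1\ell(x_0)\ne0$, and an integer $M\ge q$. Temporarily add the fields $\ell^M\partial_1,\dots,\ell^M\partial_d$ to the $\bar X_l$. Their $M$-fold brackets with $\bar X_1$ span $\R^d$ at $x_0$. Words of length less than $q$ that contain an added field vanish at $x_0$. So $\Gamma$ has order at least $q$ in the sense of Theorem~\ref{thm:priv}.

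Let $y_1,\dots,y_d$ be the coordinates from that theorem, with orders $o_i$. Some coordinate occurs linearly in $\Gamma$, and its order is at least $q$. After relabelling and a change of sign, $o_d\ge q$ and $\partial_{y_d}\Gamma(x_0)>0$.

Put $w_i=\min(o_i,q)$ and $z_i=\rho^{-w_i}y_i$. A monomial of $o$-degree at least $a$ has $w$-degree at least $\min(a,q)$. The function $\bar X_ly_i$ has order at least $o_i-1$, so its Taylor monomials have $w$-degree at least $w_i-1$. Those of $\Gamma$ have $w$-degree at least $q$. By Taylor's formula, the objects
\[
\rho\bar X_l=\sum_i\rho^{1-w_i}(\bar X_ly_i)\,\partial_{z_i},\qquad \rho^{-q}\Gamma,\qquad\rho^{-1}(x-x_0)
\]
are therefore bounded with all $z$-derivatives on $[-1,1]^d$, uniformly in small $\rho$.

We have $\partial_{z_d}(\rho^{-q}\Gamma)\to\partial_{y_d}\Gamma(x_0)>0$ uniformly, and $\Gamma=0$ at $z=0$. So there is a fixed ball $B$ centred at $z=e_d/2$ on which $\Gamma>0$. The corresponding points $x$ lie in the convex set $Q_\rho=\{x\in Q:|x-x_0|\le C\rho\}$.

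Next, $\rho\bar X_l\Theta_\rho=\rho\bar X_l(\rho^{-q}\Gamma)+\omega\cdot\bar X_l$, where the first term is bounded. Choose a rational $\omega$ for which all $|\omega\cdot\bar X_l(x_0)|$ are large. For small $\rho$ we then have on $B$
\begin{equation}\label{eq:nonstat}
|\rho\bar X_l\Theta_\rho|\ge1\quad(1\le l\le r),\qquad\partial_{z_d}\Theta_\rho\ge c>0 ,
\end{equation}
where the second inequality uses $q>1$. Fix $0\le\zeta\in C_c^\infty(B)$ with integral $1$, and define
\[
\mathcal I_\rho(F)=\int F\,e^{-\ii\Lambda\Theta_\rho}\,\zeta\,dz .
\]
Integration by parts in $z_d$ gives (a).

\emph{Step 2: functions of class $C^s$.}
Since $y_d=hz_d$, on each $z_d$-segment of $B$ the function $F$ is within $Ch^s\|F\|_{C^s(Q_\rho)}$ of a polynomial in $z_d$ with coefficients $O(\|F\|_{C^s(Q_\rho)})$. By repeated integration by parts, this polynomial contributes $O(\Lambda^{-k}\|F\|_{C^s(Q_\rho)})$ for every $k$. Hence
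\begin{equation}\label{eq:smooth}
|\mathcal I_\rho(F)|\le Ch^s\|F\|_{C^s(Q_\rho)} ,
\end{equation}
which proves (b). The same estimate holds if $\zeta$ is replaced by any family that is bounded in $C_c^\infty(B)$.

\emph{Step 3: the terms with polynomial charts.}
Take $v_l$ and $b_l$ from Lemma~\ref{lem:structure}(iii). We have $(\partial_{p_l}v_l)\circ\bar\psi_l=\rho^{-1}(\rho\bar X_l)(v_l\circ\bar\psi_l)$. One integration by parts, followed by \eqref{eq:smooth}, gives
\[
\bigl|\mathcal I_\rho\bigl((\partial_{p_l}v_l)\circ\bar\psi_l\bigr)\bigr|\le C\Lambda\rho^{-1}h^s .
\]
The function $b_l\circ\bar\psi_l$ is annihilated by $\bar X_l$. By \eqref{eq:nonstat} we can integrate by parts along $\rho\bar X_l$ arbitrarily often. Thus $\mathcal I_\rho(b_l\circ\bar\psi_l)=O(\Lambda^{-k})$ for every $k$.

\emph{Step 4: the error from replacing the charts.}
Let $G=\partial_{p_l}v_l+b_l\in C^{s-1}(\R^d)$ and $\mathcal E=\psi_l-\bar\psi_l$. On $Q_\rho$ we have $\|\mathcal E\|_{C^{s-\tau}}\le C\rho^\tau$ for $0\le\tau\le s$. Split $G=G_0+G_1$ at frequency $1/h$, so that
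\[
\|\nabla G_1\|_\infty\le Ch^{s-2},\qquad\|\nabla G_0\|_{C^\tau}\le C_\tau\max(1,h^{s-2-\tau}).
\]
First, $|G_1\circ\psi_l-G_1\circ\bar\psi_l|\le Ch^{s-2}\rho^s$ on $Q_\rho$. Second,
\[
G_0\circ\psi_l-G_0\circ\bar\psi_l=\mathcal E\cdot\int_0^1\nabla G_0(\bar\psi_l+t\mathcal E)\,dt .
\]
The maps $\bar\psi_l+t\mathcal E$ are bounded in $C^s$. By Leibniz's rule, the $C^s(Q_\rho)$ norm of this product is bounded by finitely many terms $C\rho^\tau\max(1,h^{s-2-\tau})$ with $0\le\tau\le s$. As $h\le\rho$, it is at most $C(1+\rho^sh^{-2})$. Now $\rho^sh^{-2}=\rho^{s-2q}\le\rho^{-1}$, so \eqref{eq:smooth} gives
\[
|\mathcal I_\rho(G\circ\psi_l-G\circ\bar\psi_l)|\le C\rho^{-1}h^s .
\]
Steps 2--4 cover all terms in Lemma~\ref{lem:structure}(iii), and (c) follows.
\end{proof}

\subsection{Densities that require many layers}

A lacunary series can contain the waves of Lemma~\ref{lem:osc} for all rational $\Gamma$ and $\omega$ at once.

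\begin{prop}\label{prop:bad}
Let $1/\gamma<q\le(s+1)/2$ and $\chi\in C^\infty(Q)$. There is an $f\in\mathscr D^\beta$, constant outside $\supp\chi$, with the following property. If layers $S_1,\dots,S_r$ satisfy $J_\psi=f$, then they have no $q$-tangency at a point near which $\chi=1$.
\end{prop}

\begin{proof}
Since $q\gamma>1$, there are $\eta>0$ and $\kappa$ with
\[
(q+\eta)\beta<\kappa<qs-1-\eta .
\]
Let $(\Gamma_n,\omega_n)$ be a sequence in which each pair of a rational polynomial and a rational vector occurs infinitely often. Put
\[
F_n=\rho_n^\kappa\,\chi\cos\bigl(\rho_n^{-q-\eta}\Gamma_n+\rho_n^{-1-\eta}\omega_n\cdot x\bigr).
\]
Then $\|F_n\|_{C^\beta}\le C_n\rho_n^{\kappa-(q+\eta)\beta}$, with $C_n$ independent of $\rho_n\le1$. Starting from $\rho_0=1$, choose the $\rho_n$ successively so small that
\[
\|F_n\|_{C^\beta}\le2^{-n},\qquad\rho_n^\kappa\le2^{-n}\rho_{n-1}^\kappa,\qquad\|F_1+\dots+F_{n-1}\|_{C^s}\le\rho_n^{-1}.
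\]
Let $f$ be the probability density proportional to $\exp\sum_nF_n$.

Suppose that $J_\psi=f$ and that $(\Gamma,x_0)$ is a $q$-tangency with $\chi=1$ near $x_0$. Take $\omega$ from Lemma~\ref{lem:osc}, and let $n\to\infty$ along the indices with $(\Gamma_n,\omega_n)=(\Gamma,\omega)$. We evaluate $\mathcal I_{\rho_n}(\log f)$. By (b), the normalizing constant and the terms before $F_n$ contribute $O(\rho_n^{qs-1})$. The terms after $F_n$ contribute $o(\rho_n^\kappa)$. So by (a),
\[
\mathcal I_{\rho_n}(\log f)=\bigl(\tfrac12+o(1)\bigr)\rho_n^\kappa ,
\]
which contradicts (c).
\end{proof}

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(i)] If $\gamma>2/(s+1)$, then $R(\gamma)\ge d$.
\item[(ii)] If $\gamma>1/(j+1)$, $s>2j+1$ and $P_j(r)\le d$, then $R_0(\gamma)>r$.
\end{enumerate}
\end{thm}

\begin{proof}
Decrease $\gamma$ slightly if $s$ is an integer.

(i) Take $f$ from Proposition~\ref{prop:bad} with $q=(s+1)/2$ and $\chi=1$. Given $r<d$ layers, choose $i\notin\{p_1,\dots,p_r\}$. By Lemma~\ref{lem:structure}(i), all $X_l$ are tangent to the face $\{x_i=0\}$. So $\Gamma=x_i$ and the centre of that face form a $q$-tangency, and $J_\psi\ne f$.

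(ii) Take $q=j+1$, and take $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on a nonempty open set $U$. The density $f$ from Proposition~\ref{prop:bad} belongs to $\mathscr D_0^\beta$. By Lemma~\ref{lem:tangency}, any $r$ layers have a $q$-tangency in $U$, so $J_\psi\ne f$.
\end{proof}

\subsection{The trade-off between depth and smoothness}

The two directions combine into our main result. Let $\gamma^*(r)=\sup\{\gamma:R_0(\gamma)\le r\}$ be the critical gain of $r$ layers.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $\beta>2$, and let $j$ be a positive integer.
\begin{enumerate}
\item[(i)] If $\frac1{j+1}<\gamma<\frac1j$ and $\beta\ge2j+1$, then
\[
d^{1/j}-1<R_0(\gamma)<(jd)^{1/j}+2 ,
\]
and $R_0(\gamma)=d$ for $j=1$.
\item[(ii)] If $j\ge2$, $\beta\ge2j-1$ and $P_{j-1}(r)\le d\le N_j(r)$, then $\gamma^*(r)=1/j$. In particular, $\gamma^*(r)=\frac12$ for $r<d\le1+\binom r2$ and $\beta\ge3$.
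\item[(iii)] In every dimension, $\gamma^*(3)\ge\frac12\bigl(\sqrt{\beta^2+4}-\beta\bigr)$.
\item[(iv)] If $\frac2{\beta+1}\le\gamma<1$, then $R(\gamma)=d$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Theorem~\ref{thm:lower}(ii), the number $r=R_0(\gamma)$ satisfies $d<P_j(r)\le(r+1)^j$. By Theorem~\ref{thm:upper}(iii) and Lemma~\ref{lem:count}(iii), $\lceil(jd)^{1/j}\rceil+1$ layers suffice. For $j=1$ the lower bound reads $r\ge d$, and Theorem~\ref{thm:upper}(i) gives equality.

(ii) Apply Theorem~\ref{thm:upper}(iii) with $j$, and Theorem~\ref{thm:lower}(ii) with $j-1$.

Statement (iii) is Theorem~\ref{thm:upper}(ii). Statement (iv) combines the first parts of Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

For $d=10^6$ and $\beta\ge9$, the exact values of $P_j$ and $N_j$ give the following bounds.
\begin{center}
\begin{tabular}{c|cccc}
gain $\gamma$ & $(1/2,1)$ & $(1/3,1/2)$ & $(1/4,1/3)$ & $(1/5,1/4)$\\ \hline
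$R_0(\gamma)$ & $10^6$ & $1000$ to $1415$ & $101$ to $145$ & $33$ to $46$
\end{tabular}
\end{center}

\begin{rem}
For fixed $r\ge3$ we have $(r-1)^j/j<N_j(r)$ and $P_j(r)\le4(r-1)^j$. Suppose that $\beta>1+d/2$, which is the condition for the rates in \cite{AGLR}. Then Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\gamma^*(r)\sim\log(r-1)/\log d$ as $d\to\infty$.
\end{rem}

\begin{rem}
The lower bound in Theorem~\ref{thm:main}(i) persists if arbitrary $C^\infty$ diffeomorphisms of $Q$ are inserted between the layers. They contribute only $C^s$ terms to Lemma~\ref{lem:structure}(iii). The relation in Lemma~\ref{lem:structure}(ii) is lost, but it was used only to count words, and $1+r+\dots+r^j\le(r+1)^j$.
\end{rem}

\section{Conclusion and Outlook}\label{sec:concl}

One triangular layer generates every positive H\"older density, yet the number of layers determines how smooth they can be. In the interior of the cube, the required depth grows like $d^{1/j}$ for gains between $\frac1{j+1}$ and $\frac1j$. At the boundary, fewer than $d$ layers leave a face to which all their vector fields are tangent, and this limits the gain to $2/(\beta+1)$.

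Several points remain open. We have not determined the depth at the endpoints $\gamma=1/j$, nor the constant in front of $d^{1/j}$ for $j\ge2$. We do not know whether $R_0(\gamma)$ stays bounded in $d$ when $1/s\le\gamma\le2/(s+1)$. The value of $R(\gamma)$ for $\gamma\le2/(s+1)$ is also unknown, as is the case $\beta\le2$, where the remainder in \eqref{eq:para} need not be negligible. Finally, we have not tracked how the norms of the layers depend on $d$. Such bounds would be needed to turn the gain in smoothness into explicit sizes of neural networks.

\appendix

\section{Paraproducts on H\"older Spaces}\label{app:A}

Let $v=\sum_{k\ge0}\Delta_kv$ be a Littlewood--Paley decomposition on $\R^d$, where $\Delta_kv$ has spectrum in $2^{k-1}\le|\xi|\le2^{k+1}$ for $k\ge1$. Bony's paraproduct is $\Pi_av=\sum_{m\le k-3}\Delta_ma\,\Delta_kv$. Part (b) below follows from the decay of the kernels of the $\Delta_k$. The other parts are special cases of results in \cite{Bony}; see also \cite[Chapter 10]{H97}.

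\begin{thm}[Bony]\label{thm:bony}
Let $s>2$ and $\tau>0$ be nonintegers.
\begin{enumerate}
\item[(a)] $\|\Pi_av\|_{C^\tau}\le C\|a\|_\infty\|v\|_{C^\tau}$.
\item[(b)] For bounded $a$ and $v$, the function $v-\Pi_1v$ lies in $C^\tau$. So does $(1-\chi)\Pi_av$, if $\chi\in C_c^\infty$ equals $1$ near $\supp v$.
\item[(c)] If $a,b\in C^{s-1}$, then $\Pi_a\Pi_b-\Pi_{ab}$ maps $C^s$ to $C^{s+1}$.
\item[(d)] If $w\in C^{s-1}$ is real and $F\in C^\infty(\R)$, then $F(w)-\Pi_{F'(w)}w\in C^s$.
\end{enumerate}
\end{thm}

We have $\partial_p\Pi_av=\Pi_a\partial_pv+\Pi_{\partial_pa}v$. Hence (a) and (d) give, for real $u\in C^s(\R^d)$,
\begin{equation}\label{eq:para}
F(\partial_pu)\equiv\partial_p\bigl(\Pi_{F'(\partial_pu)}u\bigr),\qquad\Pi_{F'(\partial_pu)}u\in C^s .
\end{equation}

\section{Words, Brackets and Privileged Coordinates}\label{app:B}

Witt's formulas for the free Lie algebra on $a$ generators are
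\begin{equation}\label{eq:witt}
\prod_{i\ge1}(1-t^i)^{-M_i(a)}=\frac1{1-at},\qquad\sum_{i\mid j}iM_i(a)=a^j .
\end{equation}
Lemma~\ref{lem:count}(ii) is an instance of their partially commutative version \cite{DK}, which rests on the following result from \cite{CF}.

\begin{thm}[Cartier--Foata]\label{thm:CF}
Let certain pairs of letters of a finite alphabet commute. Let $c_k$ be the number of $k$-element sets of pairwise commuting letters. Then the classes of words, counted by length, have the generating function $1/\sum_k(-1)^kc_kt^k$.
\end{thm}

For the last statement see \cite[Section 4]{Bel} or \cite[Section 2.1]{Jean}.

\begin{thm}[Privileged coordinates]\label{thm:priv}
Consider finitely many smooth vector fields whose iterated brackets span $\R^d$ at $x_0$. Define the order of a smooth function $F$ as the least length of a word $I$ with $X_IF(x_0)\ne0$. Then there are smooth coordinates $y_1,\dots,y_d$ centred at $x_0$, of finite orders $o_i\ge1$, with the following property. The order of every $F$ is the least value of $\sum_io_i\nu_i$ over the monomials $y^\nu$ in its Taylor series.
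\end{thm}

\end{document}
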